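# Passivating Minimum-Phase Agents for Unknown Set Points: A Martingale Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**: In passivity-based distributed optimization, an agent must be made passive before its optimal set point is known. This paper determines when one feedback can do so for all set points at once, with storage functions that are radially unbounded, locally uniformly in the set point. We consider smooth agents in global relative-degree-one normal form whose zero dynamics are globally asymptotically stable at every constant output. We prove that such a feedback exists if and only if the inverse dynamics stay bounded in probability under bounded martingale signals of bounded mean-square settling cost. State feedback with one controller state then suffices. Without the bound on the settling cost, the same test characterizes the agents whose steady-state input can also be made identically zero, and for them static feedback suffices. Examples show that the two criteria differ and that uniformly exponentially stable zero dynamics can fail both. An application to distributed resource allocation is given.

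## 1 Introduction

Passivity allows distributed optimization algorithms designed for single integrators to run on physical agents. Tang and Yi [1] used it to drive the outputs of nonlinear agents to the solution of a resource allocation problem. They assume that each agent is passive with respect to its optimal steady state, and they remark that many systems acquire this property after an inner feedback loop. However, the optimum depends on the private data of the whole network, so the inner loop cannot use it. We therefore ask: *which agents can be passivated without knowing the set point?*

For one known set point the answer is classical. Byrnes, Isidori and Willems [2] showed, under regularity conditions, that feedback passivation amounts to relative degree one and weakly minimum-phase zero dynamics. Their feedback is built from a Lyapunov function centered at the set point, and it changes when that point moves.

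Passivity at all equilibria was developed in [3–5]. Simpson-Porco [6] gave algebraic conditions for a given system with constant input matrix to have this property with Bregman storage functions. On the synthesis side, Pavlov and Marconi [7] obtained the stronger property of incremental passivity by feedback, assuming contractive inverse dynamics and further conditions on the Jacobians. Sharf, Jain and Zelazo [8] passivated systems at all equilibria by linear input-output transformations, and such transformations were classified in [9]. These last results start from a quadratic dissipation inequality at every equilibrium and may redefine the output. To our knowledge, no necessary and sufficient condition is known for set-point-independent passivation by state feedback.

One might expect that being minimum phase at every set point is enough. It is not, and the missing condition is probabilistic although the problem is deterministic. For agents in global relative-degree-one normal form that are minimum phase at every set point, our contributions are the following.

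(i) We give an exact martingale criterion for passivation by dynamic state feedback and show that one controller state suffices (Theorem 2). A polynomial agent with uniformly exponentially stable zero dynamics fails the criterion.

(ii) We give an exact criterion for passivation with zero steady-state input and show that static feedback is then as powerful as dynamic feedback (Theorem 1). It holds whenever the inverse dynamics are input-to-state stable, with no contraction or growth condition. For such agents, the algorithm of [1] works with any positive gain and strictly convex costs.

The duality between martingale estimates and concave functions is Burkholder's method [10], which was brought to online learning in [11]. Passivity has been related to bounded regret in [12]. Here we use that duality to construct smooth Lyapunov functions that are semiconcave in the set point, and we turn them into feedback laws.

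Section 2 collects preliminaries and Section 3 states the problem. The criteria are proved in Section 4. Section 5 contains an application and two examples, and Section 6 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, and smooth means $C^\infty$. Partial derivatives of scalar functions are row vectors. Inequalities between symmetric matrices are in the semidefinite order.

## 2 Preliminaries

### 2.1 Martingale signals

A *martingale signal* $Y$ is defined on a finite probability space with a filtration $\mathcal F_0\subset\dots\subset\mathcal F_\ell$, where $\mathcal F_0$ is trivial. It consists of an $\mathbb R^p$-valued martingale $Y_0,\dots,Y_\ell$ and $\mathcal F_j$-measurable holding times $h_j\ge0$. Put $t_0=0$, $t_{j+1}=t_j+h_j$, $T=t_{\ell+1}$ and $\Delta_j=Y_j-Y_{j-1}$. The signal takes the value $Y_j$ on $[t_j,t_{j+1})$. Its *settling cost* is

$$J(Y)=\mathbb E\int_0^T|Y(t)-Y_\ell|^2dt=\mathbb E\sum_{j=1}^{\ell}t_j|\Delta_j|^2 .$$

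The second equality follows from the orthogonality of increments. For the same reason, $\mathbb E\sum_j|\Delta_j|^2\le\rho^2$ if all $|Y_j|\le\rho$.

We use the maximal inequality: a nonnegative supermartingale satisfies $\mathbb P(\max_jX_j\ge c)\le\mathbb EX_0/c$ for every $c>0$.

### 2.2 Lyapunov functions and cutoffs

Kurzweil's theorem [13] states that a smooth vector field on $\mathbb R^n$ with a globally asymptotically stable (GAS) equilibrium has a smooth, positive definite, radially unbounded Lyapunov function whose derivative is negative off the equilibrium.

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,\frac14]$, $\chi'>0$ on $(\frac14,1)$ and $\chi=1$ on $[1,\infty)$. For a vector $s$ of any dimension, put $\zeta(s)=1-\chi(|s|^2/4)$. Thus $\zeta(s)=1$ for $|s|\le1$ and $\zeta(s)=0$ for $|s|\ge2$.

### 2.3 System passivity

Consider $\dot x=F(x)+G(x)v$ with input $v\in\mathbb R^p$ and a state-dependent output $y\in\mathbb R^p$. We call this system *equilibrium-independent passive* (EIP) if the following holds. There are locally Lipschitz maps $\mathbf x,\mathbf v$ on $\mathbb R^p$ such that $(\mathbf x(r),\mathbf v(r))$ is an equilibrium with output $r$, and there are $C^1$ functions $V_r$ with

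$$\underline\alpha(|x-\mathbf x(r)|)\le V_r(x)\le\overline\alpha(|x-\mathbf x(r)|),\tag{1}$$

$$\partial_xV_r\,(F+Gv)\le(y-r)^{\mathrm T}(v-\mathbf v(r))\quad\text{for all }x,v.\tag{2}$$

The functions $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ are common to all $r$ in any given bounded set. This is the passivity assumption of [1], imposed at every set point. It does not compare two arbitrary trajectories, as incremental passivity in [7] does.

If in addition $\mathbf v\equiv0$, we call the system a *passive integrator*. It then has the same supply rates as $\dot y=v$.

## 3 Problem Formulation

Consider $N$ agents whose outputs should converge to the solution of

$$\text{minimize }\sum_{i=1}^Nf_i(y_i)\quad\text{subject to }\sum_{i=1}^Ny_i=\sum_{i=1}^Nd_i^0 .\tag{3}$$

Passivation concerns one agent at a time, so we omit the index $i$ until Section 5. The agent has the normal form

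$$\dot z=q(z,y),\qquad\dot y=a(z,y)+b(z,y)u,\tag{4}$$

where $z\in\mathbb R^n$ and $y,u\in\mathbb R^p$. The maps $q,a,b$ are smooth, and $b$ is everywhere invertible. The $z$-equation, with $y$ regarded as its input, is called the inverse dynamics.

**Assumption 1.** For each $r\in\mathbb R^p$, the system $\dot z=q(z,r)$ has a GAS equilibrium $\mathbf z(r)$, and the map $\mathbf z$ is smooth.

An *inner loop* is a feedback

$$u=\alpha(x)+\beta(x)v,\qquad\dot\xi=\kappa_0(x)+\kappa_1(x)v,\qquad x=(z,y,\xi),$$

with $\xi\in\mathbb R^\nu$, locally Lipschitz coefficients and invertible $\beta$. It is static if $\nu=0$. The output remains $y$. The problem is as follows. *Given an agent (4) satisfying Assumption 1, decide whether some inner loop makes it EIP, and whether some inner loop makes it a passive integrator.*

The second question matters because the controller of [1] feeds the steady-state input forward, and its gain bound grows with the Lipschitz constant of that input. For a passive integrator, both the feedforward term and this constant vanish.

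For a martingale signal $Y$, let $Z$ solve $\dot Z=q(Z,Y(t))$. Assumption 1 ensures that $Z$ exists on $[0,T]$. For $\mu\in\{0,1\}$ we introduce the following property.

**Condition $(\mathrm M_\mu)$.** For all $\rho,\varepsilon>0$ there is $R>0$ such that

$$\mathbb P\Big(\max_{t\le T}|Z(t)|\ge R\Big)\le\varepsilon$$

for every deterministic initial state with $|Z(0)|\le\rho$ and every martingale signal with all $|Y_j|\le\rho$ and $\mu J(Y)\le\rho$.

**Remark 1.** Both conditions involve only $q$, and $(\mathrm M_0)$ implies $(\mathrm M_1)$. One may read $Y_\ell$ as the unknown optimum and $Y(t)$ as its conditional mean given the information available at time $t$. The conditions then say that holding the output at this estimate is unlikely to drive the internal state far away.

## 4 Main Results

We first present the inner loop. We then show that the martingale conditions are necessary and that they supply the Lyapunov function needed by the design.

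For $\mu=0$ the loop is static, and we put $w=z$, $\mathbf w(r)=\mathbf z(r)$ and $m=1$. For $\mu=1$ it carries a clock $\tau>0$ governed by

$$\dot\tau=\sigma(z,\tau,y):=1-\zeta(z-\mathbf z(y))\,\tau .\tag{5}$$

In this case the controller state is $\xi=\ln\tau$, and we put $w=(z,\ln\tau)$, $\mathbf w(r)=(\mathbf z(r),0)$ and $m=1+\tau$. Note that $\sigma\le1$.

In both cases we write $\dot w=Q(w,y)$. The equilibrium $\mathbf w(r)$ is GAS for $\dot w=Q(w,r)$, because (5) reduces to $\dot\tau=1-\tau$ near $\mathbf z(r)$. For a function $W(w,r)$, let $\mathcal LW=\partial_wW\,Q(w,r)$.

The design uses a smooth function $W(w,r)$ with three properties:

- **(W1)** $W=0$ when $w=\mathbf w(r)$, and elsewhere $W>0$ and $\mathcal LW<0$.
- **(W2)** $W\to\infty$ as $|w|\to\infty$, uniformly for $r$ in bounded sets.
- **(W3)** $\partial_r^2W\le mI$.

Put $\pi=(\partial_rW)^{\mathrm T}$. The inner loop is

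$$u=b^{-1}\Big[-a+(2mI-\partial_r^2W)^{-1}(v-\mu y+\mathcal L\pi)\Big],\tag{6}$$

where $\partial_r^2W$ and $\mathcal L\pi$ are evaluated at $(w,y)$. It is smooth by (W3).

**Lemma 1.** *Under Assumption 1 and (W1)–(W3), the loop (6) makes the agent EIP with $\mathbf v(r)=\mu r$. The storage functions are smooth in $(x,r)$ and satisfy*

$$\dot V_r\le\mathcal LW(w,y)+(y-r)^{\mathrm T}(v-\mu r).\tag{7}$$

**Proof.** Since $\dot\pi=\mathcal L\pi+\partial_r^2W\,\dot y$, the loop gives $2m\dot y-\dot\pi=v-\mu y$. The only equilibrium with output $r$ is therefore $w=\mathbf w(r)$, $v=\mu r$. Define

$$V_r=W(w,y)+\pi(w,y)^{\mathrm T}(r-y)+m|y-r|^2 .$$

This function vanishes at the equilibrium. Taylor's formula and (W3) give $V_r\ge W(w,r)+\frac12|y-r|^2$. Hence $V_r$ is positive definite and radially unbounded, uniformly for $r$ in compact sets. Together with joint continuity, this yields (1). Finally,

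$$\dot V_r=\mathcal LW+(y-r)^{\mathrm T}(2m\dot y-\dot\pi)+\dot m|y-r|^2 ,$$

and $\dot m\le\mu$ gives (7). ∎

The next lemma applies to inner loops of any order.

**Lemma 2.** *Let Assumption 1 hold. If some inner loop makes the agent EIP, then $(\mathrm M_1)$ holds. If it makes the agent a passive integrator, then $(\mathrm M_0)$ holds.*

**Proof.** Fix $\rho$. On $|r|\le\rho$, let $M$ be a Lipschitz constant of $\mathbf v$, with $M=0$ for a passive integrator, and let $c$ bound $|\mathbf x(r)|$. Take a martingale signal bounded by $\rho$ and an initial state with $|Z(0)|\le\rho$. Define

$$U_j(x)=\mathbb E[V_{Y_\ell}(x)\mid\mathcal F_j],\qquad\underline U_j(z)=\min_{y,\xi}U_j(z,y,\xi),\qquad s_j=\mathbb E\big[|Y_\ell-Y_j|^2\mid\mathcal F_j\big].$$

On each atom of $\mathcal F_j$, the function $U_j$ is $C^1$ and radially unbounded, so the minimum is attained. Averaging (2) gives

$$\partial_xU_j\,(F+Gv)\le(y-Y_j)^{\mathrm T}v+\mathbb E\big[(Y_\ell-y)^{\mathrm T}\mathbf v(Y_\ell)\mid\mathcal F_j\big].\tag{8}$$

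Since $v$ is arbitrary, $\partial_xU_j\,G=(y-Y_j)^{\mathrm T}$. The $z$-rows of $G$ are zero, so the left side vanishes at a minimizer over $(y,\xi)$. Every such minimizer therefore has $y=Y_j$.

Start the closed loop at time $t_j$ from a minimizer with $z=Z(t_j)$. Apply $v=-(b\beta)^{-1}(a+b\alpha)$, which keeps $y=Y_j$. Then (8) and the martingale property give

$$\dot U_j\le\mathbb E\big[(Y_\ell-Y_j)^{\mathrm T}(\mathbf v(Y_\ell)-\mathbf v(Y_j))\mid\mathcal F_j\big]\le Ms_j .$$

Thus this solution does not escape in finite time, and its $z$-component is $Z$. It follows that

$$\underline U_j(Z(t))\le\underline U_j(Z(t_j))+Mh_js_j,\qquad t_j\le t\le t_{j+1}.\tag{9}$$

The state $Z(t_{j+1})$ is $\mathcal F_j$-measurable, and an average of minima is at most the minimum of the average. Hence, for $j<\ell$,

$$\mathbb E\big[\underline U_{j+1}(Z(t_{j+1}))\mid\mathcal F_j\big]\le\underline U_j(Z(t_{j+1})).$$

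Together with (9), this shows that

$$X_j=\underline U_j(Z(t_j))+M\,\mathbb E\Big[\sum_{i=j}^{\ell}h_is_i\,\Big|\,\mathcal F_j\Big]$$

is a nonnegative supermartingale. By (1), $X_0\le\overline\alpha(\rho+c)+MJ(Y)$. If $|Z(t)|\ge R>c$ for some $t\in[t_j,t_{j+1}]$, then (1) and (9) give $X_j\ge\underline\alpha(R-c)$. The maximal inequality yields

$$\mathbb P\Big(\max_{t\le T}|Z(t)|\ge R\Big)\le\frac{\overline\alpha(\rho+c)+MJ(Y)}{\underline\alpha(R-c)},$$

which proves both claims. ∎

We now construct $W$. Two of its three properties need no martingale condition.

**Lemma 3.** *Under Assumption 1, for each $\mu\in\{0,1\}$ there is a smooth $W_\mu(w,r)$ satisfying (W1) and $\partial_r^2W_\mu\le I$.*

**Proof.** Take $(w_0,r_0)$ with $w_0\ne\mathbf w(r_0)$. Let $U$ be a Kurzweil function for $Q(\cdot,r_0)$, scaled so that $U(w_0)=\frac12$. For small $\epsilon>0$ and $|r-r_0|\le2\epsilon$, we have $U(\mathbf w(r))<\frac14$, and $\partial_wU\,Q(w,r)<0$ on the compact set $\{\frac14\le U\le1\}$.

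Consider the function $\chi(U(w))\,\zeta((r-r_0)/\epsilon)$. It is nonnegative, vanishes on the graph of $\mathbf w$, and has bounded derivatives of each order. Its $\mathcal L$-derivative is nonpositive everywhere. On a neighborhood of $(w_0,r_0)$, the function is positive and its $\mathcal L$-derivative is negative.

Countably many such neighborhoods cover the complement of the graph. Sum the corresponding functions with positive weights, chosen so that the derivatives of the $k$-th term up to order $k+1$ have norm at most $2^{-k}$. The sum has the required properties. ∎

The martingale condition enters through the following barrier, which we use to obtain (W2).

**Lemma 4.** *Let Assumption 1 and $(\mathrm M_\mu)$ hold. For each integer $k\ge1$ and each $K>0$ there is $R>K$ with the following property. For every $\delta>0$ there is a smooth function $\bar B(z,\tau,r)\in[0,1]$, defined for $z\in\mathbb R^n$, $\tau>0$, $|r|<3k$ and independent of $\tau$ if $\mu=0$, such that*

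*(a) $\bar B\le\frac14$ for $|z|\le K$, and $\bar B=1$ for $|z|\ge R$;*

*(b) $\partial_\tau\bar B+\partial_z\bar B\,q(z,r)\le\delta$;*

*(c) $\partial_r^2\bar B\le2mk^{-2}I$, and $|\partial_r\bar B|\le3\sqrt m/k$ for $|r|\le2k$.*

**Proof.** Apply $(\mathrm M_\mu)$ with $\rho=\max\{K+1,4k^2\}$ and $\varepsilon=\frac14$ to obtain a radius $R_0>K+1$. Put

$$R=R_0+2,\qquad\psi(z)=\min\{1,\max\{0,|z|-R_0\}\},\qquad\tilde q(z,r)=\zeta\Big(\frac z{R+1}\Big)q(z,r).$$

The field $\tilde q$ has a Lipschitz constant $\Lambda$ on $\mathbb R^n\times\{|r|\le4k\}$. Let $\tilde Z$ solve $\dot{\tilde Z}=\tilde q(\tilde Z,Y(t))$ with $\tilde Z(0)=z$. Define

$$B(z,\tau,r)=\sup_Y\mathbb E\Big[\psi(\tilde Z(T))-\frac\delta2T-\frac\mu{k^2}\sum_{j=1}^{\ell}(\tau+t_j)|\Delta_j|^2\Big],$$

where $Y$ ranges over all martingale signals with $Y_0=r$ and all $|Y_j|<4k$. We establish the properties of $B$ and then smooth it.

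*Step 1: bounds.* The signal with $\ell=0$ and $h_0=0$ shows that $\psi\le B\le1$. We may thus restrict the supremum to signals with nonnegative payoff. These satisfy $\mathbb ET\le2/\delta$ and $\mu J(Y)\le k^2$. The solutions $\tilde Z$ and $Z$ agree until their norm reaches $R_0$. Hence $B\le\frac14$ for $|z|\le K+1$, while $B=1$ for $|z|\ge R_0+1$.

*Step 2: dynamic programming.* Let $\varphi_s$ be the flow of $\tilde q(\cdot,r)$. Increasing $h_0$ by $s\ge0$ shows that

$$B(\varphi_s(z),\tau+s,r)\le B(z,\tau,r)+\delta s/2 .\tag{10}$$

Next let $r=\theta r'+(1-\theta)r''$ with $0<\theta<1$. A signal may jump at time zero from $r$ to $r'$ or $r''$, with probabilities $\theta$ and $1-\theta$, and then continue almost optimally. The expected cost of this jump is $\mu k^{-2}\tau\,(\theta|r'|^2+(1-\theta)|r''|^2-|r|^2)$. Therefore

$$r\mapsto B(z,\tau,r)-\mu k^{-2}\tau|r|^2\quad\text{is concave.}\tag{11}$$

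*Step 3: continuity.* Apply a signal with $\mathbb ET\le2/\delta$ from two initial states $z,z'$. Gronwall's inequality on $\{T\le s\}$ and Markov's inequality on its complement give

$$|B(z,\tau,r)-B(z',\tau,r)|\le\varpi(|z-z'|),\qquad\varpi(d)=\inf_{s>0}\Big(e^{\Lambda s}d+\frac2{\delta s}\Big).$$

Here $\varpi(d)\to0$ as $d\to0$. Moreover, $B$ is $16$-Lipschitz in $\tau$, since $\mathbb E\sum_j|\Delta_j|^2\le16k^2$. It is continuous in $r$ by (11). Thus $B$ is jointly continuous.

*Step 4: smoothing.* We use a commutator estimate of the type found in [14]. Write $\omega=(z,\tau,r)$ and $X(\omega)=(\tilde q(z,r),1,0)$. Take a smooth probability density on $\omega$-space with compact support in $\{|\omega|<1,\ \tau>0\}$, and let $\varrho_\eta$ be its rescaling to radius $\eta\le1$. Put

$$\bar B(\omega)=\int B(\omega')\varrho_\eta(\omega'-\omega)\,d\omega' .$$

Step 1 gives (a). By (10), $\partial_\omega B\,X\le\delta/2$ in the sense of distributions. Consequently,

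$$\partial_\omega\bar B(\omega)\,X(\omega)\le\frac\delta2-\int B(\omega')\operatorname{div}_{z'}\big[(\tilde q(z,r)-\tilde q(z',r'))\varrho_\eta(\omega'-\omega)\big]d\omega' .$$

The divergence has zero integral in $z'$, so we may replace $B(\omega')$ by $B(\omega')-B(z,\tau',r')$. The $L^1$ norm of the divergence is bounded independently of $\eta$, because the difference of the fields is at most $\Lambda\eta$ on the support and $\|\nabla\varrho_\eta\|_{L^1}=O(1/\eta)$. The integral is therefore $O(\varpi(\eta))$. Choose $\eta$ so that its modulus is at most $\delta/2$. Since $\tilde q=q$ for $|z|\le R+1$ and $\bar B$ is constant for $|z|\ge R$, this proves (b).

By (11), $\partial_r^2\bar B\le2\mu k^{-2}(\tau+1)I\le2mk^{-2}I$. For $|r|\le2k$, a unit vector $e$ and $s=k/(2\sqrt m)$, Taylor's formula gives

$$0\le\bar B(z,\tau,r+se)\le1+s\,\partial_r\bar B(z,\tau,r)\,e+\tfrac14 .$$

This proves the gradient bound in (c). ∎

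**Lemma 5.** *Under Assumption 1 and $(\mathrm M_\mu)$, there is a smooth $W$ satisfying (W1)–(W3).*

**Proof.** For $k\ge1$, put $K_k=k+2+\max_{|r|\le2k}|\mathbf z(r)|$, and let $R_k$ be the radius given by Lemma 4. The function $W_0(z,r)$ of Lemma 3 satisfies $\mathcal LW_0<0$ on the compact set

$$\Omega_k=\{(z,r):|z|\le R_k,\ |r|\le2k,\ |z-\mathbf z(r)|\ge1\}.$$

Since $R_k$ does not depend on $\delta$, we can choose $\delta_k\in(0,\frac1{4k}]$ with

$$2\|\chi'\|_\infty\delta_k\le2^{-k-1}\min_{\Omega_k}(-\mathcal LW_0).\tag{12}$$

Let $\bar B_k$ be the corresponding barrier. Put $c_k=\chi(\mu\delta_k\tau)$ and

$$S_k=\zeta(r/k)\big[c_k+(1-c_k)\chi(\bar B_k)\big],$$

extended by zero for $|r|\ge2k$. If $\mu=0$, then $c_k=0$ and $S_k$ does not depend on $\tau$.

The function $S_k\ge0$ vanishes when $|z|\le K_k$ and $\mu\tau\le k$. Hence $S=\sum_kS_k$ is a locally finite sum. It is smooth and vanishes on the graph of $\mathbf w$. For $|r|\le k$, we have $S_k=1$ as soon as $|z|\ge R_k$ or $\mu\delta_k\tau\ge1$. Thus $S\to\infty$ as $|z|+\mu\tau\to\infty$, uniformly for bounded $r$.

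Lemma 4(c), the product rule and $\chi'\ge0$ give $\partial_r^2S_k\le Cmk^{-2}I$, where $C$ depends only on the cutoffs. Summing over $k$ gives $\partial_r^2S\le2CmI$.

It remains to estimate

$$\mathcal LS_k=\zeta(r/k)\big[(1-c_k)\chi'(\bar B_k)\mathcal L\bar B_k+(1-\chi(\bar B_k))\chi'(\mu\delta_k\tau)\mu\delta_k\sigma\big].$$

We may assume $|r|\le2k$. The first term vanishes unless $K_k<|z|<R_k$. In that region $|z-\mathbf z(r)|\ge2$, so $\sigma=1$ and $\mathcal L\bar B_k\le\delta_k$.

The second term is at most $\|\chi'\|_\infty\delta_k$ and vanishes for $|z|\ge R_k$. It can be nonzero only if $\tau>1$. It is therefore nonpositive for $|z-\mathbf z(r)|\le1$, where $\sigma=1-\tau$.

Altogether, $\mathcal LS_k\le2\|\chi'\|_\infty\delta_k$ when $(z,r)\in\Omega_k$, and $\mathcal LS_k\le0$ otherwise. By (12), $\mathcal L(W_0+S)\le\frac12\mathcal LW_0$.

For $\mu=0$, take $W=(W_0+S)/(2C+1)$.

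For $\mu=1$, let $\Gamma(\tau)=(1-\chi(\tau))/\tau$. This function is nonincreasing, vanishes for $\tau\ge1$, and tends to infinity as $\tau\to0$. Since $\sigma>0$ for $\tau<1$, we have $\mathcal L\Gamma\le0$. Then $W=(W_0+S+W_1+\Gamma)/(2C+2)$ satisfies (W1)–(W3). ∎

We can now state the two criteria.

**Theorem 1.** *For an agent (4) satisfying Assumption 1, the following are equivalent.*

*(a) Some inner loop makes the agent a passive integrator.*

*(b) Condition $(\mathrm M_0)$ holds.*

*(c) There is a smooth $W(z,r)$ satisfying (W1), (W2) and $\partial_r^2W\le I$.*

*(d) A smooth static inner loop makes the agent a passive integrator, with storage functions smooth in $(x,r)$.*

**Proof.** Take $\mu=0$. Lemma 2 gives (a)⇒(b), Lemma 5 gives (b)⇒(c), and Lemma 1 gives (c)⇒(d). The implication (d)⇒(a) is immediate. ∎

**Theorem 2.** *For an agent (4) satisfying Assumption 1, the following are equivalent.*

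*(a) Some inner loop makes the agent EIP.*

*(b) Condition $(\mathrm M_1)$ holds.*

*(c) A smooth inner loop with one state makes the agent EIP, with $\mathbf v(r)=r$ and storage functions smooth in $(x,r)$.*

**Proof.** Lemma 2 gives (a)⇒(b). Lemmas 5 and 1 with $\mu=1$ give (b)⇒(c). The implication (c)⇒(a) is immediate. ∎

**Remark 2.** The obstruction is global. Under Assumption 1 alone, using $W_0$ in (6) gives a static loop and positive definite storage functions satisfying (2) with $\mathbf v\equiv0$. The martingale conditions decide whether the storage functions can also satisfy (1), which is what bounds the trajectories of a network.

**Remark 3.** In (6), the factor $m=1+\tau$ acts as an inertia that grows while the agent is far from steady state. It is analogous to the step size of order $1/t$ in strongly convex online optimization [15].

The next result gives tests that involve no probability.

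**Corollary 1.** *Under Assumption 1, a smooth static loop makes (4) a passive integrator in each of the following cases.*

*(a) The solutions of the inverse dynamics are uniformly bounded for bounded initial states and bounded inputs. In particular, this holds if the inverse dynamics are input-to-state stable.*

*(b) There is a $C^2$ function $U(z,r)\ge0$ satisfying (W2), $\partial_zU\,q\le0$ and $\partial_r^2U\le c(r)(1+U)I$, with $c\ge0$ continuous.*

*(c) $q(z,y)=A(y)z+g(y)$, where every $A(r)$ is Hurwitz.*

**Proof.** In case (a), $(\mathrm M_0)$ holds trivially.

In case (b), let $\hat U=\ln(1+U)$ and $c_\rho=\max_{|r|\le\rho}c(r)$. Then $\partial_r^2\hat U\le c_\rho I$ for $|r|\le\rho$. Hence

$$\hat U(Z(t_j),Y_j)+\tfrac12c_\rho(\rho^2-|Y_j|^2)$$

is a nonnegative supermartingale. It dominates $\hat U(Z(t),Y_j)$ on $[t_j,t_{j+1}]$, so the maximal inequality gives $(\mathrm M_0)$.

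Case (c) follows from (b) with $U=(z-\mathbf z(r))^{\mathrm T}P(r)(z-\mathbf z(r))$, where $A(r)^{\mathrm T}P(r)+P(r)A(r)=-I$. ∎

Case (c) requires no common Lyapunov function. It includes inverse dynamics that a periodic output destabilizes.

## 5 Applications and Discussions

We first return to the network problem and then show that neither martingale condition is redundant.

### 5.1 Distributed Resource Allocation

Let agent $i$ satisfy Assumption 1 and $(\mathrm M_{\mu_i})$, and equip it with the loop (6). Let $L=[l_{ij}]$ be the Laplacian of a connected undirected graph. The outer controller of [1] becomes

$$v_i=\mu_iy_i-\gamma\nabla f_i(y_i)+\lambda_i,\qquad\dot\lambda_i=-\sum_jl_{ij}(\lambda_j+\eta_j)+\hat d_i-y_i,\qquad\dot\eta_i=\sum_jl_{ij}\lambda_j .\tag{13}$$

Here $\hat d_i$ is a continuous estimate of $d_i^0$ with integrable error. For sinusoidal observation disturbances of known frequencies, the observer in [1] provides one.

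**Corollary 2.** *In this setting, let $\gamma>0$ and $f_i\in C^2$. Suppose that each $\gamma f_i-\frac{\mu_i}2|\cdot|^2$ is strictly convex and that (3) has a solution $y^*$. Then every closed-loop trajectory is bounded, and $(z_i,y_i)\to(\mathbf z_i(y_i^*),y_i^*)$ for all $i$.*

**Proof.** By optimality, $\lambda^*=\gamma\nabla f_i(y_i^*)$ does not depend on $i$. By connectivity and feasibility, there is $\eta^*$ with $\sum_jl_{ij}\eta_j^*=d_i^0-y_i^*$. Let

$$\mathcal V=\sum_i\Big(V_{i,y_i^*}+\tfrac12|\lambda_i-\lambda^*|^2+\tfrac12|\eta_i-\eta_i^*|^2\Big).$$

The cross terms in $\dot{\mathcal V}$ cancel. Using (7) and $L\ge0$, we obtain $\dot{\mathcal V}\le-D+\sqrt{2\mathcal V}\,|\hat d-d^0|$, where

$$D=\sum_i\Big[-\mathcal LW_i(w_i,y_i)+\gamma(y_i-y_i^*)^{\mathrm T}\big(\nabla f_i(y_i)-\nabla f_i(y_i^*)\big)-\mu_i|y_i-y_i^*|^2\Big]$$

and $W_i$ now denotes the function used by agent $i$. The function $D$ is continuous and nonnegative. It vanishes only when $y_i=y_i^*$ and $w_i=\mathbf w_i(y_i^*)$ for all $i$.

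Since the estimation error is integrable, $\mathcal V$ is bounded and $D$ is integrable along the trajectory. The agent states have bounded derivatives, so $D$ is uniformly continuous in time. Barbalat's lemma gives $D\to0$, which proves the claim. ∎

Under $(\mathrm M_0)$, every $\gamma>0$ and all strictly convex $C^2$ costs with an attained optimum are allowed. In comparison, [1, Theorem 1] assumes passive agents, two-sided Hessian bounds and a lower bound on $\gamma$.

### 5.2 A Minimum-Phase Agent That Cannot Be Passivated

The following polynomial agent is in the spirit of the examples of destabilization by decaying inputs in [16]:

$$\dot z_1=-z_1,\qquad\dot z_2=\big[1-2(yz_2-1)^2-2(z_1z_2-1)^2\big]z_2,\qquad\dot y=u .\tag{14}$$

**Corollary 3.** *For every constant output, the zero dynamics of (14) satisfy $|z(t)|\le14^3e^{-t/2}|z(0)|$. No inner loop makes (14) EIP.*

**Proof.** Let $y\equiv r$. The bracket in (14) is at most $1$. It exceeds $-\frac12$ only if both $rz_2$ and $z_1z_2$ lie within $\sqrt3/2$ of $1$. This forces $r\ne0$ and $\frac1{14}<z_1/r<14$, which can hold for a total time of at most $2\ln14$. The exponential estimate follows.

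Now let $z(0)=(1,1)$. The input $y(t)=e^{-t}$ produces $z(t)=(e^{-t},e^t)$. Fix $T>0$, and put $h=T/(\ell+1)$ and $r_j=e^{-jh}$. For large $\ell$ we have $h\le1$. By continuous dependence, the staircase input with values $r_0,\dots,r_\ell$ then produces $z_2(T)\ge e^T/2$.

Define a martingale signal with holding times $h$ and $Y_0=1$. From $r_j$ it moves to $r_{j+1}$ with probability $(2-r_j)/(2-r_{j+1})$. Otherwise it jumps to $2$ and stays there. It follows the whole staircase with probability $1/(2-r_\ell)\ge\frac12$.

Since $0\le Y_\ell\le2$, the conditional variance of $Y_\ell$ given $\mathcal F_j$ is at most $2r_j$. Hence $J(Y)\le2h\sum_je^{-jh}\le4$. As $T$ is arbitrary, $(\mathrm M_1)$ fails with $\rho=4$, and Theorem 2 applies. ∎

By [2], this agent can be globally passivated at any one prescribed set point. The obstruction thus comes entirely from not knowing which set point will be needed.

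### 5.3 An Agent That Cannot Become a Passive Integrator

Consider the agent

$$\dot z_1=y-z_1,\qquad\dot z_2=\tanh(z_2)\tanh\big(z_2^2(y-z_1)^2-1\big),\qquad\dot y=u .\tag{15}$$

**Corollary 4.** *The agent (15) satisfies Assumption 1. Its internal state is bounded in terms of the initial data and the total variation of $y$. It can be made EIP, but no inner loop makes it a passive integrator.*

**Proof.** Put $\theta=y-z_1$. We always have $|z_2(t)|\le|z_2(0)|+t$. For $y\equiv r$, the variable $\theta$ decays exponentially, so $z_2\theta\to0$ and then $z_2\to0$. The linearization at $(r,0)$ is Hurwitz. Thus Assumption 1 holds.

The quantity $|z_2|$ increases only when $|z_2\theta|>1$, and at a rate of at most $1$. For $z_2\ne0$ it follows that

$$\frac d{dt}\ln|z_2|\le\min\big\{|\theta|,\ (|z_2(0)|+t)\theta^2\big\}.\tag{16}$$

The integral of $|\theta|$ is at most $|\theta(0)|$ plus the total variation of $y$. Also $|z_1|\le\max\{|z_1(0)|,\sup|y|\}$. This proves the variation bound.

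Next take a signal and an initial state as in $(\mathrm M_1)$. Between jumps, $\frac d{dt}[(1+t)\theta^2]\le-(1+t)\theta^2$. The $j$-th jump raises the expectation of $(1+t)\theta^2$ by $\mathbb E[(1+t_j)\Delta_j^2]$. Therefore

$$\mathbb E\int_0^T(1+t)\theta^2dt\le\theta(0)^2+\rho^2+J(Y)\le5\rho^2+\rho .$$

Markov's inequality and (16) give $(\mathrm M_1)$, so the agent can be made EIP.

Finally, take $z(0)=(0,5)$, $Y_0=0$, $h_0=0$ and $h_j=1$ for $j\ge1$. Let $\Delta_j=\pm\epsilon_j$ with independent fair signs, where $\epsilon_j=44/(j+9)$.

We claim that $|\theta|\le\frac34\epsilon_j$ just before jump $j$. This holds for $j=1$. If it holds for $j$, then $\frac14\epsilon_j\le|\theta|\le\frac74\epsilon_j$ just after the jump. One time unit later, $|\theta|\le\frac7{4e}\epsilon_j\le\frac34\epsilon_{j+1}$, which proves the claim.

For every choice of signs and $t\in[j-1,j)$, we thus have $|\theta(t)|\ge\epsilon_j/(4e)\ge4/(t+10)$. While $z_2\ge(t+10)/2$, this gives $\dot z_2\ge\tanh5\,\tanh3>\frac12$. Hence $z_2(\ell)\ge5+\ell/2$.

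Now freeze the martingale when $|Y_j|$ first reaches $30$, so that it is bounded by $35$. Since $\sum_j\epsilon_j^2<216$, Kolmogorov's inequality shows that freezing has probability below $\frac14$. As $\ell$ is arbitrary, $(\mathrm M_0)$ fails with $\rho=35$, and Theorem 1 applies. ∎

Thus Theorems 1 and 2 describe different classes. The example also shows that the martingales in Theorem 1 cannot be replaced by deterministic signals of bounded variation.

## 6 Conclusions

For agents in global relative-degree-one normal form that are minimum phase at every set point, we characterized passivation for an unknown set point by the response of the inverse dynamics to martingale signals. One controller state suffices in general, and none is needed when the agent can become a passive integrator. The inner loop uses the model and the full state, and the converse construction of $W$ is not explicit. Two questions remain open: whether the clock in Theorem 2 can always be removed, and what the criterion becomes for agents that are only weakly minimum phase.
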